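# Sharp Node Regression below the Bulk in Latent Position Models

Claude

*Autonomous unpublished manuscript*

**Résumé** – Quelle régularité du noyau rend une matrice d'adjacence aussi utile, pour la régression, que les positions latentes ? Pour tout noyau analytique et tout exposant de source $1<r\le2$, nous montrons que les deux risques minimax sont équivalents, constante comprise. L'estimateur n'utilise pas le noyau. Pour $1<r<2$, ce résultat vaut dans une classe de Denjoy–Carleman si et seulement si elle est quasi-analytique.

**Abstract** – The adjacency matrix of a Latent Position Model is a noisy kernel matrix, and the noise hides the eigenvalues below $n^{-1/2}$. We ask how regular the kernel must be for this noise to cost nothing in node regression. For every analytic kernel of infinite rank and every source exponent $1<r\le2$, we prove that the minimax risk from the graph is asymptotically equal to the minimax risk with observed latent positions, *including the constant*. An estimator that knows neither the kernel, the latent distribution nor the latent dimension comes within any prescribed factor $1+\eta$ of this risk. Infinite differentiability is not enough. For $1<r<2$, the equality holds throughout a Denjoy–Carleman class of kernels if and only if the class is quasianalytic.

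## 1 Introduction

We consider a graph on $n+1$ nodes with hidden positions $x_i$. Nodes $1,\dots,n$ carry labels $y_i=f(x_i)+\epsilon_i$, and the task is to predict $f(x_{n+1})$. Given the positions, the adjacency matrix has expectation $[k(x_i,x_j)]$, where $k$ is a Positive Semi Definite (PSD) kernel. The function $f$ satisfies a source condition of exponent $1\le r\le 2$.

Gjorgjevski, Keriven, Barthelmé and De Castro [9] substitute the adjacency matrix for the kernel matrix in Kernel Ridge Regression (KRR). Their **Graphical Kernel Ridge Regression (GKRR)** converges at rate $n^{-r/(r+4)}$, and an oracle version of it at rate $n^{-r/(r+2)}$. KRR itself approaches the rate $1/n$ as the kernel becomes smoother. They attribute the gap to the small eigenvalues of the kernel matrix, which are buried in the bulk of the noise.

This suggests a question about the kernel itself: *how smooth must it be for the graph to be as informative as the positions?* Let $\mathcal R^{\mathrm G}_n$ and $\mathcal R^{\mathrm X}_n$ be the minimax risks from the graph and from the positions. Our results are the following.

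1. For every analytic or quasianalytic kernel and $1<r\le2$, we have $\mathcal R^{\mathrm G}_n/\mathcal R^{\mathrm X}_n\to1$. No identifiability or nondegeneracy assumption is needed, and the estimator does not use the kernel. For sufficiently smooth Matérn kernels it attains the fast rates of KRR (Theorem 4.1).
2. Every other Denjoy–Carleman class contains a kernel for which $\mathcal R_n^{\mathrm X}\le n^{-1+o(1)}$, while $\mathcal R^{\mathrm G}_n\gtrsim n^{-r/2}$ for infinitely many $n$ (Theorem 4.2).

The first result holds because the eigenfunctions buried in the bulk are *nonlinear Lipschitz functions of finitely many eigenfunctions above it*. We use the latter to build a small subspace that nearly contains the former. Compressing the adjacency matrix to this subspace keeps the signal and lowers the edge of the bulk from $n^{-1/2}$ to almost $n^{-1}$.

## 2 Background on LPMs

The Latent Position Model (LPM) is due to [12]. Supervised learning in this model was shown to be consistent in [23]. For radial link functions and Hölder exponents at most one, [10] obtains the classical regression rates under certain conditions. The work [14] proves generalization bounds and observes that the graph never improves on the Bayes risk of the positions.

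Leading eigenvectors for kernels of infinite rank are studied in [21]. The low-dimensional structure of spectral embeddings is studied in [18] and used for inference in [24]. Under a source condition, the best published guarantee we know of is that of [9].

We use the model of [9]. The positions $x_1,\dots,x_{n+1}$ are i.i.d. with law $\rho$, whose support is $\mathcal Q=[0,1]^d$. No density is assumed. The kernel $k\ge0$ is continuous and PSD on a connected open neighborhood $U$ of $\mathcal Q$, with $k(x,x)=1$. Given the positions, the edges $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with mean $k(x_i,x_j)$, and $a_{ii}=1$. The $\epsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of everything else.

Constants, including those hidden in $\lesssim$, never depend on $n$ or $f$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

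## 3 Nonparametric regression

### 3.1 Learning with kernels

Let $k(x,z)=\sum_j t_j\phi_j(x)\phi_j(z)$ be the Mercer decomposition in $L^2(\rho)$, with $t_1\ge t_2\ge\cdots$. As in [9], we assume that $t_j>0$ for all $j$. Put
$$\Psi(x)=(\sqrt{t_j}\,\phi_j(x))_{j\ge1}\in\ell^2,\qquad T=\mathbb E\,\Psi(x)\Psi(x)^*=\operatorname{diag}(t_j).$$
Then $\|\Psi(x)\|=1$. We write $\Psi_m$ for the first $m$ coordinates of $\Psi$.

The **source condition** $f\in\mathcal H_r(R)$ means that $f=\sum_j\theta_j\phi_j$ with $\|f\|_{\mathcal H_r}^2=\sum_j\theta_j^2/t_j^r\le R^2$. Equivalently,
$$f=\langle\Psi,T^{(r-1)/2}w\rangle,\qquad\|w\|\le R.\tag{1}$$
In particular $|f|\le R$. The risk of a prediction $\hat g$ is
$$\mathcal R_n(\hat g)=\sup_{f\in\mathcal H_r(R)}\mathbb E\,(\hat g-f(x_{n+1}))^2,$$
where the expectation is over positions, edges and noise.

We define $\mathcal R^{\mathrm G}_n$ as the infimum of this risk over functions of the graph and the labels, and $\mathcal R^{\mathrm X}_n$ as its infimum over functions of the positions and the labels. In both cases $k$ and $\rho$ may be used. The graph can be simulated from the positions, so $\mathcal R^{\mathrm X}_n\le\mathcal R^{\mathrm G}_n$.

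Up to an isometry, $\Psi$ is the restriction to $\mathcal Q$ of the map $x\mapsto k(x,\cdot)$ on $U$, which we also denote by $\Psi$. This map is $C^p$ when $k$ is $C^{2p}$ [20, Section 4.3]. Cut $\mathcal Q$ into $J^d$ equal cells, and let $\tilde\Psi$ be, on each cell, the Taylor polynomial of $\Psi$ of degree $p-1$ at a corner. Then
$$\sup_{\mathcal Q}\|\Psi-\tilde\Psi\|\lesssim J^{-p}.\tag{2}$$
The values of $\tilde\Psi$ span at most $(Jp)^d$ dimensions, so $t_j\lesssim j^{-2p/d}$.

### 3.2 Pinsker's bound

Let $s=\sigma^2/n$ and $\ell_\mu(\beta)=(1-\mu/\beta)_+$, with $\ell_\mu(0)=0$. For a nonnegative sequence $\beta_j\to0$, define
$$\Pi(\beta)=\min_{\mu\ge0}\Big\{R^2\mu^2+s\sum_j\ell_\mu(\beta_j)^2\Big\}.\tag{3}$$
Write $\ell_j=\ell_\mu(\beta_j)$ at the minimizer. The first-order condition gives
$$R^2\mu^2=s\sum_j\ell_j(1-\ell_j),\qquad\Pi(\beta)=s\sum_j\ell_j.\tag{4}$$

Let $\Pi_n$ be the value of (3) for $\beta_j=t_j^{r/2}$. For every $j$ we have $\Pi_n\le R^2t_{j+1}^r+sj$. Thus $\Pi_n\to0$, and $\Pi_n\le n^{-1+o(1)}$ if $k$ is $C^\infty$. The minimizer $\mu$ also tends to zero, so (4) gives $n\Pi_n\to\infty$.

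The next lemma is Pinsker's lower bound [17]. To cover arbitrary $\rho$ and $t_j$, we include the proof by the van Trees inequality, following the method of [2].

**Lemma 1** *We have $\mathcal R^{\mathrm X}_n\ge(1-o(1))\Pi_n$.*

*Proof.* Put $v_j=s\ell_j/(1-\ell_j)$. Then $v_js/(v_j+s)=s\ell_j$, and $\sum_j v_j/t_j^r=R^2$ by (4). Let $\omega=(\Pi_n/s)^{1/2}\to\infty$, and keep only the indices with $v_j>0$ and $t_j^r\ge\omega s$. The other indices contribute at most $R^2\omega s=o(\Pi_n)$ to $\sum_j s\ell_j$.

Fix $a\in(0,1)$. Cutting off a Gaussian density gives a smooth, compactly supported density with second moment at most $1-a$ and Fisher information at most $(1-a)^{-2}$. Draw the $\zeta_j$ independently from it. On the kept indices set $\theta_j=\sqrt{v'_j}\,\zeta_j$ with $v_j'=\min(v_j,s/a)$, and elsewhere set $\theta_j=0$.

The Fisher information of the sample about $\theta_j$ is $1/s$. By the van Trees inequality, the Bayes risk for the kept coefficients is at least
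$$\sum_j\Big(\frac1s+\frac1{(1-a)^2v'_j}\Big)^{-1}\ge\frac{(1-a)^2}{1+a}(1-o(1))\Pi_n .$$

The sum $\sum_j\theta_j^2/t_j^r$ has mean at most $(1-a)R^2$ and independent terms of size $O(1/\omega)$. Its variance tends to zero, so $f\in\mathcal H_r(R)$ with probability $1-o(1)$. Clipping each estimated coefficient to the range of $\theta_j$ does not increase the loss, and bounds it by $C\sum_j v'_j=O(\Pi_n)$. The event $f\notin\mathcal H_r(R)$ therefore contributes $o(\Pi_n)$ to the Bayes risk. Let $a\to0$. ∎

### 3.3 Finitely determined kernels

We call $k$ **finitely determined** if there are $m$ and $L$ such that
$$\|\Psi(x)-\Psi(z)\|\le L\|\Psi_m(x)-\Psi_m(z)\|\qquad\text{for all }x,z\in\mathcal Q.\tag{5}$$
Increasing $m$ preserves (5), so we always take $t_m>t_{m+1}$.

Let $M=(M_j)_{j\geq 0}$ be a positive log-convex sequence with $M_0=1$. The **Denjoy–Carleman class** $\mathcal C_M$ consists of the smooth functions that satisfy
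$$|\partial^\alpha g|\le C^{|\alpha|+1}\alpha!\,M_{|\alpha|}$$
on each compact set, for some $C$. It contains the analytic functions and is closed under products and composition [4]. It is **quasianalytic**, meaning that its germs are determined by their Taylor series, exactly when
$$\sum_{j\ge0}\frac{M_j}{(j+1)M_{j+1}}=\infty.\tag{6}$$
The analytic class $M_j=1$ satisfies (6). The Gevrey classes $M_j=j!^{\,a}$, $a>0$, do not.

**Lemma 2** *The kernel is finitely determined in each of the following cases:*

*(a) $k$ is $C^2$ and $1-k(x,z)\ge c|x-z|^2$ on $\mathcal Q^2$ for some $c>0$;*

*(b) $k\in\mathcal C_M(U\times U)$ and (6) holds.*

Case (a) is a familiar compactness argument in inverse problems [1]. For analytic maps, a qualitative form of (b) appears in [6], whereas we need a Lipschitz bound.

Case (b) allows singular feature maps. For instance, the kernel $\exp(-u^2-u'^2+2uu'e^{-(v-v')^2})$ on $[0,1]^2$ collapses the side $u=0$ to one point, and the tangent directions at that point span infinitely many dimensions.

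*Proof.* Let $G(x,z)=\Psi(x)-\Psi(z)$. It suffices to show that the unit vectors $G/\|G\|$, taken over the points of $\mathcal Q^2$ where $G\neq0$, form a relatively compact set. Indeed, the coordinate projections converge to the identity uniformly on such a set, which gives (5) with $L=2$.

(a) We have $G(x,z)=|x-z|\int_0^1D\Psi(z+t(x-z))v\,dt$ for a unit vector $v$. These integrals lie in a compact set, and $|x-z|/\|G\|$ is bounded because $\|G\|^2=2-2k$.

(b) We apply resolution of singularities [4, Theorem 5.9] to $q=\|G\|^2=2-2k$, which is not identically zero. The theorem covers every class satisfying (6), through the union of its shifted classes [4, Section 4]. It provides a proper smooth map $\pi$ from a manifold onto a neighborhood of $\mathcal Q^2$ such that, in suitable coordinates centered at any point, $q\circ\pi$ is a monomial times a nonvanishing smooth function.

Since $q\ge0$, the exponents are even. Hence $\pi^{-1}(\mathcal Q^2)$ is covered by finitely many closed coordinate cubes on which
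$$\|G\circ\pi(u)\|^2=e(u)\,u^{2\alpha},\qquad e>0.$$
The bound $\|G\circ\pi\|\lesssim|u^\alpha|$ forces the derivatives of $G\circ\pi$ in $u_1$ of order less than $\alpha_1$ to vanish on $\{u_1=0\}$. By Taylor's formula with integral remainder, $G\circ\pi$ is $u_1^{\alpha_1}$ times a smooth Hilbert-valued map.

Repeating this in each coordinate gives $G\circ\pi=u^\alpha\tilde G$ with $\tilde G$ smooth, and $\|\tilde G\|^2=e$ by continuity. All the unit vectors therefore lie in finitely many compact sets, namely the images of the cubes under $\pm\tilde G/\sqrt e$. ∎

## 4 Node Regression

### 4.1 Compressed Spectral Regression

Fix $\eta\in(0,1]$ and $\gamma\in(0,\frac12]$, and put
$$N=\lfloor\eta n/3\rfloor,\qquad D=\lfloor n^{2\gamma}/\log^3n\rfloor,\qquad\lambda=n^{\gamma-1}/\log n.$$
We take $n$ large throughout. Nodes $1,\dots,N$ serve as *anchors*. Let $I$ be the set of the $n'=n+1-N$ other nodes, which includes node $n+1$. Let $\bar{\mathbf A}$ and $\bar{\mathbf K}$ be the adjacency and kernel matrices on $I$, divided by $n'$. The estimator is built in four steps.

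**Embedding.** For $m\le N$, let $\hat\Lambda$ and $\hat U$ contain the $m$ largest eigenvalues and associated orthonormal eigenvectors of $N^{-1}[a_{ij}]_{i,j\le N}$. For $i\in I$, let $\hat z_i^{(m)}$ be the out-of-sample embedding [22]
$$N^{-1/2}\hat\Lambda^{-1/2}\hat U^t(a_{ij})_{j\le N},\tag{7}$$
projected onto the unit ball. It is set to zero if $m>N$ or if $\hat\Lambda$ is not positive definite.

**Candidate subspaces.** Take positive integers $m,d',p'$ and $J\ge2$ with $m(Jp')^{d'}\le D$. Let $\mathcal P$ be the space of functions on $[0,1]^{d'}$ that are polynomials of degree less than $p'$ on each of $J^{d'}$ equal cells. Take a map $F\in\mathcal P^m$ whose coefficients, in coordinates centered at a corner of each cell, lie in $n^{-1}\mathbb Z\cap[-n,n]$.

Let $\hat x_i$ minimize $\|F(x)-\hat z_i^{(m)}\|$ over the grid $\{0,\frac1n,\dots,1\}^{d'}$. The associated candidate is
$$V=\{(h(\hat x_i))_{i\in I}:h\in\mathcal P\}\subseteq\mathbb R^I.$$
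Letting all these choices vary gives at most $e^{CD\log n}$ candidates, each of dimension at most $D$.

**Compression.** For a subspace $W$ with orthogonal projector $P_W$, put
$$\mathbf B_W=(P_W\bar{\mathbf A}P_W)_+^{r/2},$$
where $+$ denotes the positive part. Choose
$$\hat V\in\operatorname*{argmin}_V\ \max_{V'}\|\mathbf B_{V+V'}-\mathbf B_V\|,\qquad\hat{\mathbf B}=\mathbf B_{\hat V},\tag{8}$$
where $V$ and $V'$ range over the candidates. Ties are broken by fixed orderings of the grids and of the parameters.

**Filtering.** Let $\hat\mu$ be the minimizer and $\hat\Pi$ the value of (3) for the eigenvalues of $\hat{\mathbf B}$. The **Compressed Spectral Regression** estimator is
$$\hat g=\sum_{j\in I,\ j\le n}H_{n+1,j}\,y_j,\qquad H=\ell_{\hat\mu}(\hat{\mathbf B}).\tag{9}$$

Projecting on functions of *observed* covariates to reduce noise is the idea of projected PCA [8]. Here the covariates come from the graph. The rule (8) is in the style of Goldenshluger and Lepski [11]. That higher eigenvectors can be functions of lower ones is a known phenomenon in manifold learning [7].

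**Theorem 4.1** *Suppose that $k$ is finitely determined and of class $C^{2p}$ for an integer $p>d/(4\gamma)$. Let $1\le r\le2$. The estimator (9), whose only parameters are $r,R,\sigma,\eta,\gamma$, satisfies for all large $n$*
$$\mathcal R_n(\hat g)\le(1+\eta)\,\mathcal R^{\mathrm X}_n+n^{-r(1-\gamma)}.$$

For a quasianalytic kernel every $\gamma$ is allowed. If $r>1$, the choice $\gamma=1-1/r$ makes the last term equal to $1/n=o(\mathcal R^{\mathrm X}_n)$.

The theorem also covers polynomial eigenvalue decay. Let $\rho$ be uniform and let $k$ be a Matérn kernel of index $\nu>d+2$, so that $t_j\asymp j^{-b}$ with $b=1+2\nu/d$. Lemma 2(a) applies. We can take $p=\lceil\nu\rceil-1$ and $d/(4p)<\gamma<1/(b+1)$. The last term is then negligible for every $1\le r\le2$. Thus the **fast rate** $n^{-br/(br+1)}$ of [5] is attained from the graph, with a constant arbitrarily close to the optimal one.

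### 4.2 Proof of the upper bound

**Lemma 3** *Fix $m$ with $t_m>t_{m+1}$. There is a random orthogonal matrix $O$ such that, for all $i\in I$, the error $e_i=\hat z_i^{(m)}-O\Psi_m(x_i)$ satisfies $\mathbb E\|e_i\|^2\lesssim1/n$.*

*Proof.* Let $S_0:\ell^2\to\mathbb R^N$ have rows $N^{-1/2}\Psi(x_j)$, $j\le N$, and put
$$\Delta=\|N^{-1}[a_{ij}]_{i,j\le N}-S_0S_0^*\|+\|S_0^*S_0-T\|.$$
The first term is at most $1$, and is $O(N^{-1/2})$ with probability at least $1-N^{-2}$ [15, Theorem 5.2]. Also $\mathbb E\|S_0^*S_0-T\|_F^2\le1/N$. Hence $\mathbb E\Delta^2\lesssim1/n$.

The event $\Delta>(t_m-t_{m+1})/2$ has probability $O(1/n)$. On it we take $O=\mathbf I$ and use $\|e_i\|\le2$.

Outside this event, the diagonal entries of $\hat\Lambda$ are at least $(t_m+t_{m+1})/2$ by Weyl's inequality. Given the positions and the edges between anchors, (7) has total variance $O(1/N)$ and mean $Z\Psi(x_i)$, where $Z=\hat\Lambda^{-1/2}\hat U^tS_0$. By the definition of $\Delta$,
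$$\|ZZ^*-\mathbf I\|\lesssim\Delta,\qquad\|ZT-\hat\Lambda Z\|\lesssim\Delta.$$
The second bound and the spectral gap show that the block of $Z$ beyond column $m$ has norm $\lesssim\Delta$. By the first bound and polar decomposition, the remaining $m\times m$ block is within $C\Delta$ of an orthogonal matrix $O$. Finally, projecting onto the unit ball does not increase the distance to $O\Psi_m(x_i)$. ∎

The next step recovers the spectrum below the bulk. We use the inequality
$$\|X^{r/2}-Y^{r/2}\|\le\|X-Y\|^{r/2}\tag{10}$$
for PSD matrices [3, Theorem X.1.1]. Applied without compression, it bounds the squared error in (11) below only by $n^{-r/2}$.

**Proposition 1** *Under the assumptions of Theorem 4.1,*
$$\mathbb E\,\|\hat{\mathbf B}-\bar{\mathbf K}^{r/2}\|^2\lesssim\frac1n+\lambda^r.\tag{11}$$

*Proof.* Let $S:\ell^2\to\mathbb R^I$ have rows $\Psi(x_i)/\sqrt{n'}$, so that $\bar{\mathbf K}=SS^*$ and $\|S\|\le1$.

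*A good candidate exists.* Take $m$ from (5), $d'=d$, $p'=p$ and $J=\lceil n^{1/(2p)}\rceil$. This choice is admissible for large $n$, because $d/(2p)<2\gamma$. Let $F$ be $O\tilde\Psi_m$ with rounded coefficients, and call the resulting candidate $V_*$. By (2), $\sup_{\mathcal Q}\|F-O\Psi_m\|\lesssim n^{-1/2}$.

Comparing $\hat x_i$ with the grid point nearest to $x_i$ gives $\|F(\hat x_i)-\hat z_i^{(m)}\|\le\|e_i\|+Cn^{-1/2}$. Therefore
$$\|\Psi_m(\hat x_i)-\Psi_m(x_i)\|\le2\|e_i\|+Cn^{-1/2}.$$
By (5) and (2), it follows that $\|\tilde\Psi(\hat x_i)-\Psi(x_i)\|\lesssim\|e_i\|+n^{-1/2}$.

The operator $\tilde S$ with rows $\tilde\Psi(\hat x_i)/\sqrt{n'}$ has its range in $V_*$. With $\xi=\|S-\tilde S\|_F$, Lemma 3 gives
$$\|P_WS-S\|_F\le\xi\quad\text{for all }W\supseteq V_*,\qquad\mathbb E\xi^2\lesssim1/n.\tag{12}$$

*Compression keeps the signal.* If $h$ is Lipschitz and $X,Y$ are self-adjoint of finite rank, then $\|h(X)-h(Y)\|_F\le\operatorname{Lip}(h)\|X-Y\|_F$, as one sees by expanding in the two eigenbases. Apply this to $h(t)=|t|^r$ on $[-1,1]$, to
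$$X=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},$$
and to the operator $Y$ built in the same way from $P_WS$. The upper left blocks give
$$\|(P_W\bar{\mathbf K}P_W)^{r/2}-\bar{\mathbf K}^{r/2}\|\le3\xi\qquad\text{for all }W\supseteq V_*.\tag{13}$$

*Compression removes the noise.* Condition on the positions and on all edges that touch an anchor. This fixes the candidates, while the edges inside $I$ remain independent. For a fixed unit vector $v$, Hoeffding's inequality gives
$$\mathbb P\big(n'|v^t(\bar{\mathbf A}-\bar{\mathbf K})v|>u\big)\le2e^{-u^2}.$$
The unit sphere of each sum $W=V+V'$ has a $\frac14$-net with at most $9^{2D}$ points. Take $u=C\sqrt{D\log n}$ and a union bound over these nets. With probability at least $1-n^{-2}$, all such $W$ satisfy
$$\|P_W(\bar{\mathbf A}-\bar{\mathbf K})P_W\|\lesssim\frac{\sqrt{D\log n}}{n}\le\lambda.\tag{14}$$

*Selection.* Since $P_W\bar{\mathbf K}P_W$ is PSD, taking the positive part of $P_W\bar{\mathbf A}P_W$ at most doubles the error in (14). On that event, (10) and (13) give, for every candidate $V'$,
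$$\|\mathbf B_{V_*+V'}-\bar{\mathbf K}^{r/2}\|\le\delta_0:=3\xi+C\lambda^{r/2}.$$
So the criterion in (8) is at most $2\delta_0$ at $V_*$, and hence also at $\hat V$. It follows that
$$\|\hat{\mathbf B}-\bar{\mathbf K}^{r/2}\|\le\|\mathbf B_{\hat V}-\mathbf B_{\hat V+V_*}\|+\delta_0\le3\delta_0.$$
Outside the event, both matrices have norm at most one. Taking expectations proves (11). ∎

**Proposition 2** *Let $\hat{\mathbf B}$ be any PSD matrix on $I$ computed from the positions and edges, equivariantly under permutations of $I$. For large $n$, the prediction (9) satisfies*
$$\mathcal R_n(\hat g)\le\Big(1+\frac{3\eta}4\Big)\Pi_n+C\Big(\mathbb E\|\hat{\mathbf B}-\bar{\mathbf K}^{r/2}\|^2+\frac1n+\lambda^r\Big).$$

*Proof.* Give node $n+1$ a fictitious label, and predict each $f(x_i)$, $i\in I$, by $\sum_{j\ne i}H_{ij}y_j$. By exchangeability, all these predictions have the same risk. Averaging over $i$ and integrating the label noise bounds this risk by $\mathbb E\mathcal L$, where
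$$\mathcal L=\|(\mathbf I-H)\mathbf f+\operatorname{diag}(H)\mathbf f\|^2+\frac{\sigma^2}{n'}\operatorname{tr}H^2,\qquad\mathbf f=\frac{(f(x_i))_{i\in I}}{\sqrt{n'}}.$$
Since $0\preceq H\preceq\mathbf I$, we always have $\mathcal L\le4R^2+\sigma^2$.

Put $\varepsilon=1/\log n$ and
$$\delta=\|\hat{\mathbf B}-\bar{\mathbf K}^{r/2}\|+\lambda^{r/2}+n'^{-1/2}.$$
The vectors $(T+\lambda)^{-1/2}\Psi(x_i)$ have squared norm at most $1/\lambda$ and second-moment operator at most $\mathbf I$. By Bernstein's inequality for operators [16], their empirical second moment deviates from its mean by more than $\varepsilon$ with probability at most $C\lambda^{-1}e^{-cn\lambda\varepsilon^2}=O(n^{-2})$. We may therefore assume that
$$(1-\varepsilon)(T+\lambda)\preceq S^*S+\lambda\preceq(1+\varepsilon)(T+\lambda).\tag{15}$$

*Bias.* The function $t\mapsto t^{r-1}$ is operator monotone, so (15) gives
$$(1-\varepsilon)\,ST^{r-1}S^*\preceq S(S^*S+\lambda)^{r-1}S^*\preceq(\bar{\mathbf K}+\lambda)^r.$$
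Moreover $\|(\bar{\mathbf K}+\lambda)^{r/2}-\hat{\mathbf B}\|\le\delta$ and $\|(\mathbf I-H)\hat{\mathbf B}\|\le\hat\mu$. By (1), $\mathbf f=ST^{(r-1)/2}w$, and hence
$$\|(\mathbf I-H)\mathbf f\|\le(1-\varepsilon)^{-1/2}R(\hat\mu+\delta).\tag{16}$$

*Diagonal.* For $\tau>0$, let $H'=\ell_{\max(\tau,\hat\mu)}(\hat{\mathbf B})$. This matrix commutes with $H$ and satisfies $0\preceq H'\preceq H$. The optimality of $\hat\mu$ in (3) gives
$$s\|H-H'\|_F^2\le s(\operatorname{tr}H^2-\operatorname{tr}H'^2)\le R^2\tau^2.$$
Also $H'\preceq\hat{\mathbf B}^2/\tau^2$. Since $(\bar{\mathbf K}^r)_{ii}\le\bar{\mathbf K}_{ii}=1/n'$, each column of $\hat{\mathbf B}$ has norm at most $\delta$, so $H'_{ii}\le\delta^2/\tau^2$. By (4), $s\operatorname{tr}H'\le\hat\Pi$. Therefore
$$s\sum_iH_{ii}^2\le\inf_{\tau>0}\Big(2R^2\tau^2+\frac{2\delta^2\hat\Pi}{\tau^2}\Big)=4R\delta\,\hat\Pi^{1/2}.\tag{17}$$

*Comparison of $\hat\Pi$ with $\Pi_n$.* By (15) and Weyl's inequality, the ordered eigenvalues of $\hat{\mathbf B}$ satisfy $\hat\beta_j\le(1+\varepsilon)t_j^{r/2}+\delta$. Let $\mu$ be the minimizer that defines $\Pi_n$, and let $\mu'=(1+\varepsilon)\mu+\delta$. Then $\ell_{\mu'}(\hat\beta_j)\le\ell_\mu(t_j^{r/2})$ for every $j$. Using $\mu'$ in (3) gives
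$$\hat\Pi^{1/2}\le(1+\varepsilon)\Pi_n^{1/2}+R\delta.\tag{18}$$

*Conclusion.* From (16), (17) and $|f|\le R$,
$$\mathcal L^{1/2}\le\Big(\frac{n}{(1-\varepsilon)n'}\Big)^{1/2}\hat\Pi^{1/2}+C\delta+C\delta^{1/2}\hat\Pi^{1/4}.$$
Here $n/n'\le1+\eta/2$. Inserting (18) and applying Young's inequality gives $\mathcal L\le(1+3\eta/4)\Pi_n+C\delta^2$ for large $n$, uniformly in $f$. ∎

*Proof of Theorem 4.1.* The matrix (8) is equivariant, so Propositions 1 and 2 give
$$\mathcal R_n(\hat g)\le(1+3\eta/4)\Pi_n+C/n+C\lambda^r.$$
We conclude with Lemma 1, since $1/n=o(\Pi_n)$ and $\lambda^r=o(n^{-r(1-\gamma)})$. ∎

**Computation.** The search in (8) takes superpolynomial time. It can be skipped for $C^\infty$ kernels satisfying Lemma 2(a), such as the Gaussian kernel, if an index $m$ satisfying (5) and $t_m>t_{m+1}$ is supplied.

In that case $\Psi_m$ is a smooth embedding, so $\Psi=\Gamma\circ\Psi_m$ for a smooth map $\Gamma:\mathbb R^m\to\ell^2$. Take $p>m/(4\gamma)$ and $J=\lceil n^{1/(2p)}\rceil$. As the only candidate, use the piecewise polynomials of degree less than $p$ on $J^m$ cells of $[-1,1]^m$, evaluated at the $\hat z_i^{(m)}$. Taylor expansion of $z\mapsto\Gamma(O^tz)$ gives (12), and the rest of the proof is unchanged. The resulting estimator runs in polynomial time.

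### 4.3 Lower bounds

GKRR, the oracle of [9], and their variants with other spectral filters are all linear in the adjacency vector of node $n+1$. The variance computation that [9] makes for the oracle extends to this whole family.

**Proposition 3** *There is $c>0$ such that every estimator $\hat h=\sum_{i\le n}w_ia_{i,n+1}$, with weights computed from the positions, labels and mutual edges of nodes $1,\dots,n$, satisfies*
$$\mathcal R_n(\hat h)\ge\sup_j\frac{cR^2t_j^r}{c+nt_j^2}.$$

*Proof.* Let $c=\min_{z\in\mathcal Q}\int k(x,z)(1-k(x,z))\,d\rho(x)$. If $c$ were zero, continuity would give $k(\cdot,z)\equiv1$ on $\mathcal Q$ for some $z$, and $k$ would have rank one. So $c>0$.

Take $f=Rt_j^{r/2}\phi_j$ and condition on the data of the first $n$ nodes. The edges of node $n+1$ contribute a variance of at least $c\|w\|^2$. Keeping only the component of the bias along $\phi_j$, the conditional risk is at least
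$$\Big(t_j\sum_iw_i\phi_j(x_i)-Rt_j^{r/2}\Big)^2+c\|w\|^2\ge\frac{cR^2t_j^r}{c+t_j^2\sum_i\phi_j(x_i)^2}.$$
Apply Jensen's inequality. ∎

At $n=\lfloor t_j^{-2}\rfloor$ this bound is of order $n^{-r/2}$, however smooth the kernel is. Some nonlinear step is therefore necessary in Theorem 4.1 when $r<2$. Without quasianalyticity, the same bound can hold for every estimator.

**Theorem 4.2** *Suppose that (6) fails, and let $\rho$ be uniform on $[0,1]^4$. There is a kernel $k\in\mathcal C_M$ such that, for every $1\le r\le2$,*
$$\mathcal R^{\mathrm X}_n\le n^{-1+o(1)},\qquad\mathcal R^{\mathrm G}_n\gtrsim n^{-r/2}\ \text{ for infinitely many }n.$$
*The lower bound holds even if $x_1,\dots,x_n$ are revealed.*

*Proof.* The first claim holds for every $C^\infty$ kernel, by Proposition 2 with $\hat{\mathbf B}=\bar{\mathbf K}^{r/2}$ and arbitrarily small $\gamma$. For the second, we build features that are independent signs on a large set, so that the small ones cannot be deduced from the large ones.

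*The kernel.* For $l\ge1$, let $\omega_l(u)=(-1)^{\lfloor2^lu\rfloor}$. Choose $c_l>0$ so small that the numbers
$$w_j=\min\Big\{c_l,\frac{M_j}{(j+1)M_{j+1}}\Big\},\qquad j\ge0,$$
have sum at most $4^{-l-1}$. Let $\chi_l$ be the density of a sum of independent uniform variables on the intervals $[0,w_j]$. It is smooth, and $\|\chi_l^{(q)}\|_{L^1}\le2^q/(w_0\cdots w_{q-1})$ [13, Theorem 1.3.5].

Only finitely many $w_j$ equal $c_l$. Hence $\psi_l=\omega_l*\chi_l$ satisfies $|\psi_l|\le1$ and $|\psi_l^{(q)}|\le C_l2^qq!M_q$ for all $q$, with some $C_l\ge1$. On $[0,1]$ it differs from $\omega_l$ on a set of measure at most $2^{-l-2}$. So the set $E\subseteq[0,1]$ on which $\psi_l=\omega_l$ for all $l$ has measure at least $3/4$.

Put $\tau_l=2^{-l-3}C_l^{-2}$ and $h=(\frac34-\sum_l\tau_l\psi_l^2)^{1/2}$. For $x=(u,v)$ and $x'=(u',v')$ in $\mathbb R\times\mathbb R^3$, define
$$k(x,x')=h(u)h(u')+\sum_l\tau_l\psi_l(u)\psi_l(u')+\tfrac14e^{-|v-v'|^2}.$$
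The series belongs to $\mathcal C_M$ by the choice of $\tau_l$, and $h$ does by composition. The kernel is PSD, has infinite rank and equals one on the diagonal. Since $\sum_l\tau_l\le\frac18$, on $[0,1]^4$ we have
$$k\ge\tfrac12,\qquad1-k(x,x')\ge\tfrac14\big(1-e^{-|v-v'|^2}\big)\ge\tfrac1{16}|v-v'|^2.\tag{19}$$

*The signal.* Let $\iota_l$ flip the $l$-th binary digit of $u$. Up to a null set, this is a measure-preserving involution. The set $E_l=E\cap\iota_lE$ is invariant under it and has measure at least $\frac12$. On $E_l$, the map $\iota_l$ changes the sign of $\psi_l$ and preserves $h$ and every other $\psi_j$.

The integral operator of $k$ therefore sends $\omega_l\mathbb 1_{E_l}$ to $\tau_l|E_l|\psi_l$, which gives $\|\psi_l\|_{\mathcal H_2}\le2/\tau_l$. By Hölder's inequality,
$$\|\psi_l\|_{\mathcal H_r}\le\|\psi_l\|_{L^2}^{1-r/2}\|\psi_l\|_{\mathcal H_2}^{r/2}\le2\tau_l^{-r/2}.$$
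Thus $f=\frac R2\tau_l^{r/2}\psi_l$ belongs to $\mathcal H_r(R)$.

*Two positions that the graph cannot reliably separate.* Let $n=\lfloor\tau_l^{-2}\rfloor$. For $u\in E_l$, compare the hypotheses $x_{n+1}=x=(u,v)$ and $x_{n+1}=x^*=(\iota_lu,v)$. The target takes the two opposite values $\pm\frac R2\tau_l^{r/2}$, whereas $|k(x,\cdot)-k(x^*,\cdot)|\le2\tau_l$.

Only the edges of node $n+1$ depend on the hypothesis. By (19), the Kullback–Leibler divergence between the two laws of the data, including $x_1,\dots,x_n$, is at most
$$n\int\frac{4\tau_l^2}{k(x^*,x')(1-k(x^*,x'))}\,dx'\le128\,n\tau_l^2\int_{[0,1]^3}\frac{dv'}{|v-v'|^2}\le C,$$
with $C$ an absolute constant.

By Le Cam's two-point bound [19, Theorem 2.2], every estimator has squared error $\gtrsim\tau_l^r$ on average over the two hypotheses. Integrating over $E_l\times[0,1]^3$ gives $\mathcal R_n^{\mathrm G}\gtrsim\tau_l^r\gtrsim n^{-r/2}$, with constants independent of $l$. ∎

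Lemma 2 and the two theorems together answer the question of the introduction.

**Corollary 4.3** *Let $1<r<2$. Then $\mathcal R^{\mathrm G}_n/\mathcal R^{\mathrm X}_n\to1$ for every $d$, every $\rho$ and every kernel $k\in\mathcal C_M$ of our model if and only if $\mathcal C_M$ is quasianalytic. For $r=1$, the same equivalence holds with the conclusion $\mathcal R^{\mathrm G}_n\le n^{-1+o(1)}$.*

## 5 Discussion

The bulk does limit spectral filters applied linearly to the edges of the test node, as [9] anticipated. Whether it limits all estimators depends on the kernel. For a quasianalytic kernel, finitely many eigenfunctions stably determine all the others, and the Bernoulli noise has no first-order effect on the minimax risk when $r>1$. In any other Denjoy–Carleman class, independent information can be hidden at arbitrarily small scales.

Our guarantees are asymptotic for a fixed kernel. The sample size at which they take effect depends, among other things, on the constant $L$ in (5) and on the gap $t_m-t_{m+1}$.

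Three questions remain open here. At $r=1$, we obtain the optimal exponent for general quasianalytic kernels, but not the constant. For singular feature maps, our estimator does not run in polynomial time. Finally, Theorem 4.2 uses four latent dimensions: the edge variance vanishes on the diagonal, and three of the dimensions serve to make its inverse integrable. We have not determined the worst case over smooth kernels in lower dimensions.
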